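# Exactness of the Atomic Norm Semidefinite Program Characterizes the G-Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atomic norm minimization is practical for line spectra because the atomic norm of a vector in $\mathbb C^n$ is the value of a semidefinite program (SDP) of size $n+1$. This is classical for uniform samples, and Zhu and Tang proved it for Georgiou's filter banks (G-filters). The same SDP can be written down for any filter bank or sensor array, and we ask when it is exact. For an analytic frequency response, we prove that it is exact if and only if the bank is a G-filter, up to a scalar factor and a warping of the frequency axis onto the circle. For $n\ge3$ it is enough to assume exactness near the response to one sinusoid. For every other bank of size $n\ge3$, the SDP has an error of first order in the noise level at all but finitely many frequencies. The proof evaluates the two norms on damped sinusoids, which produces a spectral factor of the gain and a facet of the atomic ball. As applications, we determine which planar arrays have an exact SDP, and which G-filters keep one when their transients are retained.

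**Keywords:** Line spectral analysis, G-filter, atomic norm, semidefinite programming, Carathéodory–Fejér decomposition, spectral factorization.

## 1. Introduction

A bank of $n$ linear filters maps a complex sinusoid (cisoid) of frequency $\theta$ to a multiple of a vector $H(\theta)\in\mathbb C^n$. A sensor array does the same to a plane wave from direction $\theta$. In both cases one wants to write a measured vector as a short combination of the vectors $H(\theta)$. Atomic norm minimization (ANM) does this by minimizing a continuous version of the $\ell_1$ norm (Tang et al., 2013; Bhaskar et al., 2013).

For uniform samples, the atomic norm is computed by an SDP over Toeplitz matrices, thanks to the Carathéodory–Fejér (C–F) decomposition. Georgiou (2000) extended that decomposition to state covariances of G-filters. Zhu and Tang (2026) then showed that the SDP remains exact when Toeplitz matrices are replaced by the span of these covariances. Tang and Zhu (2026) treat several output vectors, and Chao and Vandenberghe (2017) obtain exact SDPs for atoms defined by matrix pencils. All of these results give sufficient conditions.

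The SDP of Zhu and Tang uses only the span of the output covariances, so it makes sense for every bank. This suggests the question studied here. *For which banks does it compute the atomic norm?*

The converse results known to us start from the decomposition of *every* structured positive semidefinite matrix. Gabardo (1998) showed that a finite set of integer lags has this property only if it is an arithmetic progression. Blekherman et al. (2016) characterized the analogous property of real quadratic forms on an irreducible variety by minimality of the degree. Hildebrand (2016) studied real spectrahedral cones generated by rank-one matrices, and observed that the complex case is more complicated already in size three. Exactness for one output vector is a weaker hypothesis. It concerns $2n$ real parameters, while the covariances may have $n^2$, and for general sets of atoms it does not imply the decomposition (Remark 2).

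We answer the question for all banks with an analytic response, which include all exponentially stable ones. The SDP is exact if and only if
$$H(\theta)=g(\theta)\,G(\phi(\theta)),$$
where $G$ is a G-filter, $g$ is a scalar function, and $\phi$ maps the frequency interval onto the unit circle (Theorem 1). Thus the C–F decomposition is necessary, and the class of Zhu and Tang cannot be enlarged except by these two modifications. When $n\ge3$, exactness in an arbitrarily small neighborhood of one atom already gives the conclusion. We deduce that for all other banks the error is of the order of the noise, even when the input contains a single cisoid (Theorem 2).

Section 2 sets up the problem and Section 3 computes the dual of the SDP. The converse is proved in three steps. Section 4 shows that local exactness excludes complex directions from polyhedral faces of the atomic ball. Section 5 uses damped cisoids to find a face of the largest possible dimension. Section 6 counts dimensions on the boundary of that face. The theorems follow in Sections 7 and 8, the applications in Section 9, and open questions in Section 10.

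### 1.1 Notation

- $\mathbb T$ is the unit circle, $(\cdot)^*$ the conjugate transpose, and $\|\cdot\|$ the Euclidean norm. Vectors are in boldface, and $M\ge0$ means positive semidefinite.
- $\boldsymbol\psi(z):=(1,z,\dots,z^{n-1})^\top$.
- $\mathcal I\subset\mathbb R$ is a compact interval of positive length, typically $[0,2\pi]$.
- A function on $\mathcal I$ is *analytic* if it extends holomorphically to a complex neighborhood of $\mathcal I$. Its conjugate is then analytic too. It has finitely many zeros in $\mathcal I$ unless it vanishes identically.
- Faces of convex sets are as in Rockafellar (1970, Sec. 18) and need not be exposed. Dimensions are real unless stated otherwise.

## 2. The exactness problem

A *bank* of size $n\ge2$ is an analytic map $H:\mathcal I\to\mathbb C^n\setminus\{\mathbf 0\}$ with linearly independent components. Put
$$\mathbf a(\theta):=\frac{H(\theta)}{\|H(\theta)\|},\qquad \mathcal A:=\{u\,\mathbf a(\theta):u\in\mathbb T,\ \theta\in\mathcal I\},\qquad \mathcal B:=\operatorname{conv}\mathcal A .$$
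The elements of $\mathcal A$ are the *atoms*. The function $\mathbf a$ extends holomorphically to an open rectangle $\Omega\supset\mathcal I$ that is symmetric about the real axis. The compact set $\mathcal B$ is the unit ball of the atomic norm
$$\|\mathbf x\|_{\mathcal A}:=\min\Big\{\sum_k|c_k| : \mathbf x=\sum_kc_k\mathbf a(\theta_k)\Big\}.\tag{1}$$
By strict convexity of the Euclidean ball, the unit vectors in $\mathcal B$ are exactly the atoms, and these are the extreme points of $\mathcal B$.

The output covariance matrices span the real vector space
$$\mathcal L:=\operatorname{span}_{\mathbb R}\{\mathbf a(\theta)\mathbf a(\theta)^*:\theta\in\mathcal I\},$$
which Zhu and Tang denote by $\operatorname{Range}\Gamma$. Their SDP is
$$p(\mathbf x):=\min\left\{\frac12(\tau+\operatorname{tr}\Sigma):\ \tau\in\mathbb R,\ \Sigma\in\mathcal L,\ \begin{bmatrix}\tau&\mathbf x^*\\ \mathbf x&\Sigma\end{bmatrix}\ge0\right\}.\tag{2}$$
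We call it *exact* if $p(\mathbf x)=\|\mathbf x\|_{\mathcal A}$ for all $\mathbf x\in\mathbb C^n$.

**Example 1 (Warped G-filters).** A G-filter is a transfer function $G(z)=(I-z^{-1}A)^{-1}\mathbf b$, where $A\in\mathbb C^{n\times n}$ has spectral radius less than one and $(A,\mathbf b)$ is reachable. We call $H$ a *warped G-filter* if $H(\theta)=g(\theta)G(\phi(\theta))$ with analytic $g:\mathcal I\to\mathbb C\setminus\{0\}$ and $\phi:\mathcal I\to\mathbb T$.

By Cramer's rule and reachability, $G(z)=zT\boldsymbol\psi(z)/\det(zI-A)$ with $T$ invertible. Every invertible $T$ occurs, as one sees by changing the state coordinates of a delay line. After a change of $g$, warped G-filters are therefore exactly the banks
$$H(\theta)=g(\theta)\,T\boldsymbol\psi(\phi(\theta)),\qquad \det T\ne0.\tag{3}$$
Here $\phi$ is nonconstant, so $\mathcal L$ consists of all matrices $TXT^*$ with $X$ Hermitian Toeplitz.

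**Example 2 (Three irregular taps).** Let $H(\theta)=(1,e^{i\theta},e^{3i\theta})^\top$. Then $\mathcal L$ consists of the Hermitian matrices with constant diagonal, and $p(\mathbf x)=\sqrt3\max_k|x_k|$. The unit vector $(1,1,-1)^\top/\sqrt3$ has $p=1$. It is not an atom, so its atomic norm exceeds $1$.

## 3. Dual form of the semidefinite program

The matrix $\Sigma_0:=\int_{\mathcal I}\mathbf a\mathbf a^*\,d\theta$ lies in $\mathcal L$ and is positive definite. Define
$$\mathcal S:=\{M\ge0:\ \mathbf a(\theta)^*M\mathbf a(\theta)=1\text{ for all }\theta\in\mathcal I\}.$$
This set contains $I$. It is compact because $\operatorname{tr}(M\Sigma_0)$ is constant on it.

**Lemma 1.** *For all $\mathbf x\in\mathbb C^n$,*
$$p(\mathbf x)^2=\min\{\operatorname{tr}\Sigma:\Sigma\in\mathcal L,\ \Sigma\ge\mathbf x\mathbf x^*\}=\max_{M\in\mathcal S}\mathbf x^*M\mathbf x .\tag{4}$$
*Hence $p$ is a norm with $\|\cdot\|\le p\le\|\cdot\|_{\mathcal A}$. Moreover:*

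*(a) If $\Sigma\in\mathcal L$, $\Sigma\ge0$ and $\operatorname{tr}\Sigma=\mathbf q^*\Sigma\mathbf q=1$, then $p(\Sigma\mathbf q)\le1$.*

*(b) A real linear functional on $\mathcal L$ that is nonnegative on the positive semidefinite elements has the form $\Sigma\mapsto\operatorname{tr}(R\Sigma)$ with $R\ge0$.*

**Proof.** For $\mathbf x\ne\mathbf 0$, the matrix inequality in (2) says that $\tau>0$ and $\tau\Sigma\ge\mathbf x\mathbf x^*$. Fixing $\tau\Sigma$ and minimizing over $\tau$ gives the first equality.

A large multiple of $\Sigma_0$ is strictly feasible in (4). So strong duality holds and the dual optimum is attained (Boyd and Vandenberghe, 2004, Sec. 5.9). A multiplier $M\ge0$ is dual feasible when $I-M$ is orthogonal to $\mathcal L$, that is, when $M\in\mathcal S$. This gives the second equality. The comparison of norms follows from $I\in\mathcal S$ and $p=1$ on $\mathcal A$.

In (a), the Cauchy–Schwarz inequality gives $\Sigma\ge(\Sigma\mathbf q)(\Sigma\mathbf q)^*$. For (b), apply the same duality theorem to the minimization of the functional over $\{\Sigma\in\mathcal L:\Sigma\ge0\}$. $\square$

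## 4. Faces of the atomic ball

Let $\mathcal U$ be the interior of the set $\{\mathbf x:p(\mathbf x)=\|\mathbf x\|_{\mathcal A}\}$. It is invariant under multiplication by nonzero complex numbers. *Throughout Sections 4–6 we assume that $\mathcal U$ contains an atom.*

If a point of a face of $\mathcal B$ is a convex combination of atoms with positive weights, all these atoms belong to the face. We call a proper face *good* if it contains an atom that lies in $\mathcal U$.

**Lemma 2.** *Each atom $\mathbf v_0\in\mathcal U$ has an open neighborhood $\mathcal W\subset\mathcal U$ such that every proper face containing a complex multiple of a point of $\mathcal W$ is good.*

**Proof.** If $\mathbf v=\sum_j\mu_j\mathbf v_j$ is a convex combination of atoms, then
$$\sum_j\mu_j\|\mathbf v_j-\mathbf v_0\|^2=2\operatorname{Re}\mathbf v_0^*(\mathbf v_0-\mathbf v)\le2\|\mathbf v-\mathbf v_0\|.\tag{5}$$
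Apply this to $\mathbf v=\mathbf x/\|\mathbf x\|_{\mathcal A}$ with $\mathbf x$ close to $\mathbf v_0$. Some $\mathbf v_j$ of positive weight then lies in $\mathcal U$. A multiple of $\mathbf x$ in a proper face equals $u\mathbf v$ with $u\in\mathbb T$, and that face contains $u\mathbf v_j$. $\square$

**Proposition 1.** *(a) If $\mathcal F'\subsetneq\mathcal F$ are proper faces and $\mathcal F'$ is good, then $\operatorname{span}_{\mathbb C}\mathcal F'\subsetneq\operatorname{span}_{\mathbb C}\mathcal F$.*

*(b) If a good face is a polytope of dimension $k$, then its complex span has complex dimension $k+1$, and its real span contains no nonzero complex subspace.*

**Proof.** (a) Choose $\mathbf q$ such that $\operatorname{Re}\mathbf q^*\mathbf x\le1$ on $\mathcal B$, with equality on $\mathcal F$. Since $\mathcal B$ is invariant under $\mathbb T$, we have $|\mathbf q^*\mathbf x|\le1$ on $\mathcal B$. Hence $\mathbf q^*\mathbf x=1$ on $\mathcal F$.

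Let $\mathbf v_1,\dots,\mathbf v_m$ be atoms of $\mathcal F'$ that span $\operatorname{span}_{\mathbb C}\mathcal F'$, with $\mathbf v_1\in\mathcal U$. Choose positive weights of sum one, with $\mu_1$ so close to $1$ that $\mathbf x:=\sum_j\mu_j\mathbf v_j$ lies in $\mathcal U$.

There is an atom $\mathbf v\in\mathcal F\setminus\mathcal F'$. Suppose that it lies in $\operatorname{span}_{\mathbb C}\mathcal F'$. For small $t>0$, the matrix
$$\Sigma:=\frac1{1-t}\Big(\sum_j\mu_j\mathbf v_j\mathbf v_j^*-t\,\mathbf v\mathbf v^*\Big)\in\mathcal L$$
is then positive semidefinite, and $\operatorname{tr}\Sigma=\mathbf q^*\Sigma\mathbf q=1$. By Lemma 1(a), the vector $\mathbf x':=\Sigma\mathbf q=(\mathbf x-t\mathbf v)/(1-t)$ satisfies $p(\mathbf x')\le1$. For small $t$ it lies in $\mathcal U$, and hence in $\mathcal B$. Now $t\mathbf v+(1-t)\mathbf x'=\mathbf x\in\mathcal F'$ forces $\mathbf v\in\mathcal F'$, a contradiction.

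(b) The polytope has a strictly increasing chain of $k+1$ faces that starts at a vertex in $\mathcal U$. All of them are good faces of $\mathcal B$. By (a), its complex span has complex dimension at least $k+1$. Its real span $E$ has dimension $k+1$, and its complex span is $E+iE$. Therefore equality holds and $E\cap iE=\{\mathbf 0\}$. $\square$

## 5. Damped cisoids and spectral factors

We call $\mathbf q\in\mathbb C^n$ a *spectral factor* if $|\mathbf q^*\mathbf a(\theta)|=1$ on $\mathcal I$, that is, if $|\mathbf q^*H|^2=\|H\|^2$. A general bank need not have one. If $\mathbf q$ is a spectral factor, analytic continuation gives $\mathbf q^*\mathbf a(\zeta)\,\overline{\mathbf q^*\mathbf a(\bar\zeta)}=1$ on $\Omega$. We may therefore define a holomorphic function and a face of $\mathcal B$ by
$$\mathbf d(\zeta):=\frac{\mathbf a(\zeta)}{\mathbf q^*\mathbf a(\zeta)},\qquad \mathcal F_{\mathbf q}:=\{\mathbf v\in\mathcal B:\mathbf q^*\mathbf v=1\}=\operatorname{conv}\mathbf d(\mathcal I).\tag{6}$$

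The next proof tests exactness on the vectors $\mathbf a(\zeta)$ with $\zeta$ not real. These are the responses to damped and growing cisoids. It uses Lemma 3 of the appendix, by which there are only finitely many spectral factors up to unimodular multiples.

**Proposition 2.** *There is a spectral factor $\mathbf q$ for which the real span of $\mathbf d(\mathcal I)$ has dimension $2n-1$.*

**Proof.** Since the direction of $\mathbf a$ is not constant, the vectors $\mathbf a(\theta)$ and $\mathbf a'(\theta)$ are independent for all but finitely many $\theta$. Choose such a point $\theta_0$ with $\mathbf a(\theta_0)\in\mathcal U$, and let $\mathcal W$ be the neighborhood of $\mathbf a(\theta_0)$ given by Lemma 2. For nonreal $\zeta$ close to $\theta_0$, put
$$\mathbf x:=\mathbf a(\zeta),\qquad\mathbf y:=\mathbf a(\bar\zeta),\qquad\mathbf x_\delta:=\mathbf x+\delta\mathbf y\quad(\delta\in\mathbb C).$$
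Then $\mathbf x\in\mathcal W$. The vectors $\mathbf x,\mathbf y$ are independent, because $(\mathbf x-\mathbf y)/(\zeta-\bar\zeta)\to\mathbf a'(\theta_0)$ as $\zeta\to\theta_0$.

For $M\in\mathcal S$, the function $\mathbf a(\bar\zeta)^*M\mathbf a(\zeta)$ is holomorphic in $\zeta$ and equals $1$ on $\mathcal I$. Hence $\mathbf y^*M\mathbf x=1$, and
$$\mathbf x_\delta^*M\mathbf x_\delta=\mathbf x^*M\mathbf x+|\delta|^2\,\mathbf y^*M\mathbf y+2\operatorname{Re}\delta .$$
The cross term does not depend on $M$. Thus one matrix is optimal in (4) for a whole circle of values of $\delta$.

Fix $r>0$ so small that $\mathbf x_\delta\in\mathcal W$ for $|\delta|=r$. Let $M\in\mathcal S$ maximize $\mathbf x^*M\mathbf x+r^2\mathbf y^*M\mathbf y$, denote the maximum by $\kappa$, and put $C:=M^{1/2}$. Exactness on $\mathcal W$ gives
$$\|C\mathbf x_\delta\|^2=\kappa+2\operatorname{Re}\delta=\|\mathbf x_\delta\|_{\mathcal A}^2\quad(|\delta|=r),\qquad \|C\mathbf a(\theta)\|=1\quad(\theta\in\mathcal I).\tag{7}$$
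We claim that some spectral factor $\mathbf q$ satisfies
$$|\mathbf q^*\mathbf x_\delta|=\|\mathbf x_\delta\|_{\mathcal A}\qquad(|\delta|=r).\tag{8}$$

*Case 1: $C\mathbf x$ and $C\mathbf y$ are multiples of one unit vector $\mathbf e$.* Put $\mathbf q:=C\mathbf e$. By (7), $|\mathbf q^*\mathbf a|\le1$ on $\mathcal I$ and (8) holds. The points $\mathbf x_\delta/(\mathbf q^*\mathbf x_\delta)$ thus belong to the face $\mathcal F:=\{\mathbf v\in\mathcal B:\mathbf q^*\mathbf v=1\}$, which is good by Lemma 2.

These points lie on the complex affine line $\{\mathbf v\in\operatorname{span}_{\mathbb C}(\mathbf x,\mathbf y):\mathbf q^*\mathbf v=1\}$. They form a circle there, being the image of $|\delta|=r$ under a Möbius map with no pole on it. So the real span of $\mathcal F$ contains a complex line. By Proposition 1(b), $\mathcal F$ is not a polytope, and it therefore contains infinitely many atoms. Each $\theta$ contributes at most one of them. Hence $|\mathbf q^*\mathbf a(\theta)|^2=1$ for infinitely many $\theta$, and by analyticity for all $\theta\in\mathcal I$.

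*Case 2: $C\mathbf x$ and $C\mathbf y$ are independent.* For $|\delta|=r$, let $\mathbf x_\delta=\sum_kc_k\mathbf a(\theta_k)$ be optimal in (1), with all $c_k\ne0$. By (7),
$$\Big\|\sum_kc_kC\mathbf a(\theta_k)\Big\|=\sum_k\|c_kC\mathbf a(\theta_k)\|.$$
So every $C\mathbf a(\theta_k)$ is parallel to $C\mathbf x_\delta$. Different values of $\delta$ give different directions. Hence the relations
$$C\mathbf a(\theta)=\alpha(\theta)\,C\mathbf x+\beta(\theta)\,C\mathbf y,\qquad|\beta(\theta)|^2=r^2|\alpha(\theta)|^2\tag{9}$$
hold for infinitely many $\theta$. By analyticity, the first relation extends to all of $\mathcal I$ with analytic $\alpha,\beta$, and then so does the second.

Taking $\delta=-r$ in (7) gives $\kappa>2r$, so there is $s>0$ with $s^2+r^2/s^2=\kappa$. Let $\ell$ be a complex linear functional with $\ell(C\mathbf x)=s$ and $\ell(C\mathbf y)=1/s$, and define $\mathbf q$ by $\mathbf q^*\mathbf v=\ell(C\mathbf v)$. Whenever $|\beta|=r|\alpha|$,
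$$|s\alpha+\beta/s|^2=\kappa|\alpha|^2+2\operatorname{Re}(\bar\alpha\beta)=\|\alpha C\mathbf x+\beta C\mathbf y\|^2 .$$
Applied to (9), this shows that $\mathbf q$ is a spectral factor. Applied to $(\alpha,\beta)=(1,\delta)$, it gives (8). The claim is proved.

Now let $r\to0$. By Lemma 3, one spectral factor serves for a sequence of radii tending to zero, and it satisfies
$$|\mathbf q^*\mathbf a(\zeta)|=\|\mathbf a(\zeta)\|_{\mathcal A}.\tag{10}$$
A small nonreal disc near $\theta_0$ is thus covered by finitely many closed sets of the form (10). One of them contains a nonempty open set $D$, and we fix the corresponding $\mathbf q$. For $\zeta\in D$, equations (6) and (10) give $\mathbf d(\zeta)\in\operatorname{conv}\mathbf d(\mathcal I)$.

Suppose that $\operatorname{Re}\mathbf h^*\mathbf d=0$ on $\mathcal I$. Then the same holds on $D$, so the holomorphic function $\mathbf h^*\mathbf d$ is an imaginary constant. Since $\mathbf q^*\mathbf d\equiv1$ and the components of $\mathbf d$ are independent, $\mathbf h\in i\mathbb R\mathbf q$. The real orthogonal complement of $\mathbf d(\mathcal I)$ is therefore the line $i\mathbb R\mathbf q$. $\square$

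## 6. Dimension of the covariance space

**Proposition 3.** $\dim\mathcal L\le2n-1$.

**Proof.** Take $\mathbf q$ and $\mathbf d$ from Proposition 2. Then $\mathcal F_{\mathbf q}$ is a convex body of full dimension $2n-2$ in the affine space $\{\mathbf q^*\mathbf v=1\}$. The space of functions on $\mathcal I$
$$\mathcal R:=\{\operatorname{Re}\mathbf h^*\mathbf d:\mathbf h\in\mathbb C^n\}$$
has dimension $2n-1$. Note that $\mathbf d\mathbf d^*=\mathbf a\mathbf a^*$ on $\mathcal I$, and that $\mathbf q^*\Sigma\mathbf q=\operatorname{tr}\Sigma$ for $\Sigma\in\mathcal L$.

For $\boldsymbol\theta=(\theta_1,\dots,\theta_{n-1})\in\mathcal I^{n-1}$, put
$$\Delta_{\boldsymbol\theta}(\theta):=\big|\det[\mathbf d(\theta),\mathbf d(\theta_1),\dots,\mathbf d(\theta_{n-1})]\big|^2,\qquad\Theta:=\{\boldsymbol\theta:\Delta_{\boldsymbol\theta}\in\mathcal R\}.$$
We first show that $\Theta=\mathcal I^{n-1}$.

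Choose an atom $\mathbf d(\theta_0)\in\mathcal U$, and let $\mathcal W$ be its neighborhood from Lemma 2. Let $\mathcal P$ be the part of the relative boundary of $\mathcal F_{\mathbf q}$ that lies in $\mathcal W$. It contains the extreme point $\mathbf d(\theta_0)$. As a nonempty open piece of the boundary of a convex body, it has positive $(2n-3)$-dimensional Hausdorff measure.

Let $\mathbf v\in\mathcal P$. A supporting hyperplane at $\mathbf v$ gives a vector $\mathbf h$ such that
$$\operatorname{Re}\mathbf h^*\mathbf v=0,\qquad f:=\operatorname{Re}\mathbf h^*\mathbf d\ge0\text{ on }\mathcal I,\qquad f\not\equiv0 .$$
The face $\mathcal F':=\{\mathbf w\in\mathcal F_{\mathbf q}:\operatorname{Re}\mathbf h^*\mathbf w=0\}$ is good. It is a polytope, because $f$ has finitely many zeros. Since $\mathcal F'\subsetneq\mathcal F_{\mathbf q}$, the two parts of Proposition 1 give $\dim\mathcal F'\le n-2$. By Carathéodory's theorem, $\mathbf v$ is a convex combination
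$$\mathbf v=\sum_{j=1}^{n-1}\mu_j\mathbf d(\theta_j),\qquad f(\theta_j)=0,\tag{11}$$
where repetitions are allowed.

We next show that $f$ is a sum of squared moduli. Let $\Sigma\in\mathcal L$ be positive semidefinite with trace one. By Lemma 1(a), $\mathbf v_t:=(1-t)\mathbf v+t\Sigma\mathbf q$ satisfies $p(\mathbf v_t)\le1$ for $0\le t\le1$, and $\mathbf q^*\mathbf v_t=1$. For small $t>0$ we have $\mathbf v_t\in\mathcal U$, so $\mathbf v_t\in\mathcal F_{\mathbf q}$. It follows that $\operatorname{Re}\mathbf h^*\Sigma\mathbf q\ge0$. Lemma 1(b) now gives $R\ge0$ with $\operatorname{Re}\mathbf h^*\Sigma\mathbf q=\operatorname{tr}(R\Sigma)$ on $\mathcal L$. Taking $\Sigma=\mathbf d\mathbf d^*$, we obtain $f=\mathbf d^*R\mathbf d$.

In particular, $R\ne0$ and $R\mathbf d(\theta_j)=\mathbf 0$ for the points in (11). If the $n-1$ vectors $\mathbf d(\theta_j)$ are independent, they determine $R$ up to a positive factor, and $\Delta_{\boldsymbol\theta}$ is a multiple of $f$. If they are dependent, $\Delta_{\boldsymbol\theta}=0$. In both cases $\boldsymbol\theta\in\Theta$.

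Thus $\mathcal P$ is contained in a Lipschitz image of the product of $\Theta\subset\mathbb R^{n-1}$ with a simplex of dimension $n-2$. This forces $\Theta$ to have positive Lebesgue measure. But $\boldsymbol\theta\mapsto\Delta_{\boldsymbol\theta}$ is a real-analytic map into a finite-dimensional space of functions, and $\Theta$ is the preimage of a linear subspace. Hence $\Theta=\mathcal I^{n-1}$.

Now let $\Sigma=\sum_k\lambda_k\mathbf d(\theta_k)\mathbf d(\theta_k)^*$, with real $\lambda_k$, be an invertible element of $\mathcal L$. The Cauchy–Binet formula gives
$$(\det\Sigma)\,\mathbf d^*\Sigma^{-1}\mathbf d=\det(\Sigma+\mathbf d\mathbf d^*)-\det\Sigma=\sum_{|J|=n-1}\Big(\prod_{k\in J}\lambda_k\Big)\Delta_{(\theta_k)_{k\in J}}.$$
So $\mathbf d^*\Sigma^{-1}\mathbf d\in\mathcal R$. Differentiating at $\Sigma_0$, we obtain a linear map
$$\mathcal L\to\mathcal R,\qquad X\mapsto\mathbf d^*\Sigma_0^{-1}X\Sigma_0^{-1}\mathbf d .$$
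If $X$ is in its kernel, then $\Sigma_0^{-1}X\Sigma_0^{-1}$ is orthogonal to $\mathcal L$, and in particular to $X$. This means that $\Sigma_0^{-1/2}X\Sigma_0^{-1/2}$ has Frobenius norm zero. The map is therefore injective, and $\dim\mathcal L\le\dim\mathcal R=2n-1$. $\square$

The last step uses the Hessian of the log-determinant barrier, whose role for sums of squares is known from Nesterov (2000).

## 7. Characterization of the G-filter

We can now prove the main result. Its algebraic step is Lemma 4 of the appendix, which says that a bank with $\dim\mathcal L\le2n-1$ has the form (3).

**Theorem 1.** *For a bank $H$ of size $n\ge2$, the following statements are equivalent.*

1. *The SDP (2) is exact.*
2. *Every positive semidefinite matrix in $\mathcal L$ is a finite sum $\sum_k\rho_k\mathbf a(\theta_k)\mathbf a(\theta_k)^*$ with $\rho_k\ge0$.*
3. *Whenever $|\mathbf q^*H|\le\|H\|$ on $\mathcal I$, there is $R\ge0$ such that $\|H\|^2-|\mathbf q^*H|^2=H^*RH$.*
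4. *$H$ is a warped G-filter with $\phi(\mathcal I)=\mathbb T$.*

*If $n\ge3$, they are also equivalent to the following.*

5. *The equality $p=\|\cdot\|_{\mathcal A}$ holds in a neighborhood of at least one atom.*

*When Statement 1 holds, $\phi$ is onto in every representation (3).*

**Proof.** Assume Statement 4 and write $H$ as in (3). Statement 2 is then the classical C–F decomposition of Toeplitz matrices. Statement 3 is the Fejér–Riesz theorem, applied to $\|T\boldsymbol\psi(z)\|^2-|\mathbf q^*T\boldsymbol\psi(z)|^2\ge0$ on $\mathbb T$.

The implication $2\Rightarrow1$ is the argument of Tang et al. (2013) and Zhu and Tang (2026). If $\sum_k\rho_k\mathbf a(\theta_k)\mathbf a(\theta_k)^*\ge\mathbf x\mathbf x^*$, then $\mathbf x=\sum_k\sqrt{\rho_k}\,u_k\mathbf a(\theta_k)$ with $\sum_k|u_k|^2\le1$. So $\|\mathbf x\|_{\mathcal A}^2\le\sum_k\rho_k$, and (4) gives $\|\mathbf x\|_{\mathcal A}\le p(\mathbf x)$.

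For $3\Rightarrow1$, choose $\mathbf q$ with $|\mathbf q^*\mathbf a|\le1$ and $\mathbf q^*\mathbf x=\|\mathbf x\|_{\mathcal A}$. Then $\mathbf q\mathbf q^*+R\in\mathcal S$, and (4) again gives $p(\mathbf x)\ge\|\mathbf x\|_{\mathcal A}$.

Statement 1 implies Statement 5. Assume Statement 5, for any $n\ge2$. By Proposition 3 and Lemma 4, $H$ has the form (3). It remains to show that $\phi$ is onto, either under Statement 1 or when $n\ge3$.

Fix any representation (3) and any $z\in\mathbb T$. Let $\mathbf v$ be a unit vector parallel to $T\boldsymbol\psi(z)$. By Example 1, $\mathbf v\mathbf v^*\in\mathcal L$, so $p(\mathbf v)=1$. Under Statement 1, $\mathbf v$ is a unit vector in $\mathcal B$. It is thus an atom, and $z\in\phi(\mathcal I)$.

Suppose instead that only Statement 5 holds and $n\ge3$. Take $\mathbf q,\mathbf d$ from Proposition 2, and an atom $\mathbf d_0=\mathbf d(\theta_0)\in\mathcal U$. We may assume $z\ne\phi(\theta_0)$. Since $|\mathbf q^*\mathbf v|^2=\operatorname{tr}\mathbf v\mathbf v^*=1$, we can arrange $\mathbf q^*\mathbf v=1$.

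For small $t>0$, the point $(1-t)\mathbf d_0+t\mathbf v$ lies in $\mathcal U$ and has $p\le1$. So it lies in $\mathcal F_{\mathbf q}$, and equals a convex combination $\sum_j\mu_j\mathbf d(\theta_j)$ with positive weights. The map $\Sigma\mapsto\Sigma\mathbf q$ sends $\mathcal L$ onto the real span of $\mathbf d(\mathcal I)$, and is injective by Propositions 2 and 3. Therefore
$$(1-t)\mathbf d_0\mathbf d_0^*+t\,\mathbf v\mathbf v^*=\sum_j\mu_j\mathbf d(\theta_j)\mathbf d(\theta_j)^* .$$
The vectors $\mathbf d(\theta_j)$ thus span the same plane as $\mathbf d_0$ and $\mathbf v$. For $n\ge3$, the values of $\boldsymbol\psi$ at three distinct points are independent. Hence some $\mathbf d(\theta_j)$ is parallel to $\mathbf v$, and $z=\phi(\theta_j)$. $\square$

**Remark 1 (Other linear structures).** Replacing $\mathcal L$ in (2) by another space $\mathcal L'$ of Hermitian matrices gives no new examples. Suppose that the modified program is exact. At $\mathbf x=\mathbf a(\theta)$ it provides $\Sigma\in\mathcal L'$ with $\Sigma\ge\mathbf x\mathbf x^*$ and $\operatorname{tr}\Sigma=1$, so $\Sigma=\mathbf x\mathbf x^*$. Thus $\mathcal L\subset\mathcal L'$, and (2) itself is exact. The theorem does not address programs of larger size. For instance, Example 2 has an exact SDP in which the missing tap is a free variable.

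**Remark 2 (Analyticity cannot be dropped).** Let a $C^\infty$ curve run through both circles $(\cos t,\sin t,0)$ and $(\cos t,0,\sin t)$, stopping to infinite order where it switches. Then $\mathcal L$ consists of the real symmetric matrices with $\Sigma_{23}=0$. A Schur complement splits each positive semidefinite element into positive semidefinite blocks on the indices $\{1,2\}$ and $\{1,3\}$. So Statements 1 and 2 hold. The curve is not of the form (3), since two of its components have product zero.

Next, let a continuous curve fill the torus $\{(1,z_1,z_2,z_3)^\top/2:z_k\in\mathbb T\}$. Both norms equal $2\max_k|x_k|$, so Statement 1 holds. Statement 2 fails, because the complex $4\times4$ correlation matrices have extreme points of rank two (Loewy, 1980).

## 8. A single cisoid in noise

One might hope that an inexact SDP is adequate at high signal-to-noise ratio. The local part of Theorem 1 shows that its error is of the same order as the noise. For an atom $\mathbf v$ and $\mathbf w\in\mathbb C^n$, define
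$$\gamma_{\mathbf v}(\mathbf w):=\lim_{\sigma\downarrow0}\frac{\|\mathbf v+\sigma\mathbf w\|_{\mathcal A}-p(\mathbf v+\sigma\mathbf w)}{\sigma}.$$
Both norms equal $1$ at $\mathbf v$, so this is the difference of their directional derivatives. It is nonnegative, continuous and positively homogeneous in $\mathbf w$.

**Theorem 2.** *Let $n\ge3$, and suppose that $H$ does not satisfy Statement 4 of Theorem 1. For all but finitely many $\theta\in\mathcal I$, the function $\gamma_{\mathbf a(\theta)}$ is positive on a nonempty open cone. For these $\theta$ and any nondegenerate Gaussian vector $\mathbf w$, there is $c>0$ such that*
$$\mathbb E\big[\|\mathbf a(\theta)+\sigma\mathbf w\|_{\mathcal A}-p(\mathbf a(\theta)+\sigma\mathbf w)\big]=c\,\sigma+o(\sigma)\qquad(\sigma\downarrow0).$$

**Proof.** Let $\mathcal E$ be the set of atoms $\mathbf v$ with $\gamma_{\mathbf v}\equiv0$. It is invariant under $\mathbb T$. The directional derivative of a norm is the support function of its subdifferential. So $\mathbf v\in\mathcal E$ exactly when the two subdifferentials at $\mathbf v$ agree, that is, when
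$$|\mathbf q^*\mathbf a|\le1\text{ on }\mathcal I\ \text{ and }\ \mathbf q^*\mathbf v=1\quad\Longrightarrow\quad|\mathbf q^*\mathbf x|\le p(\mathbf x)\text{ for all }\mathbf x.\tag{12}$$

We use two facts from o-minimal geometry. The real field with restricted analytic functions is o-minimal (van den Dries, 1986). In such a structure, a definable subset of a definable set of the same dimension has nonempty relative interior (van den Dries, 1998, Ch. 4).

The curve $\mathcal X:=\{\mathbf v\mathbf v^*:\mathbf v\in\mathcal A\}$ is definable of dimension one. Its subset $\mathcal Y:=\{\mathbf v\mathbf v^*:\mathbf v\in\mathcal E\}$ is definable by (12), since $p$ is semialgebraic. Suppose that $\mathbf a(\theta)\in\mathcal E$ for infinitely many $\theta$. The nonconstant analytic map $\theta\mapsto\mathbf a\mathbf a^*$ is finite-to-one. So $\mathcal Y$ is infinite, and it has an interior point relative to $\mathcal X$. Hence all atoms near some atom $\mathbf v_0$ belong to $\mathcal E$.

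Let $\mathbf x$ be close to $\mathbf v_0$, and choose $\mathbf q$ with $|\mathbf q^*\mathbf a|\le1$ and $\mathbf q^*\mathbf x=\|\mathbf x\|_{\mathcal A}$. Write $\mathbf x/\|\mathbf x\|_{\mathcal A}$ as a convex combination of atoms with positive weights. Each of these atoms satisfies $\mathbf q^*\mathbf v=1$, and by (5) one of them lies in $\mathcal E$. Now (12) gives $\|\mathbf x\|_{\mathcal A}\le p(\mathbf x)$. This is Statement 5 of Theorem 1, contrary to the hypothesis.

The formula for the expectation follows by dominated convergence, with $c=\mathbb E\,\gamma_{\mathbf a(\theta)}(\mathbf w)$. $\square$

**Remark 3.** The gap changes estimates as well as optimal values. At a nonexceptional $\theta$, choose $\mathbf q$ for which (12) fails, and take the data $\tilde{\mathbf x}=c\,\mathbf a(\theta)+\lambda\mathbf q$ with any $c,\lambda>0$. By the subgradient optimality condition, the minimizer of $\frac12\|\tilde{\mathbf x}-\mathbf x\|^2+\lambda\|\mathbf x\|_{\mathcal A}$ is the single cisoid $c\,\mathbf a(\theta)$. With $p$ in place of the atomic norm, the minimizer is a different vector.

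## 9. Applications

### 9.1 G-filters on a finite record

Run a G-filter from a zero initial state on $L\ge n$ samples of a cisoid. The final state is a multiple of
$$H_L(\theta)=\sum_{k=0}^{L-1}A^k\mathbf b\,e^{-ik\theta}=(I-e^{-iL\theta}A^L)\,G(e^{i\theta}),\qquad\theta\in[0,2\pi].$$
Stability and reachability make $H_L$ a bank. Zhu and Tang (2026) take $L$ so large that the transient $A^L$ can be neglected. It is natural to try instead to keep the transient and use $H_L$ in (2).

**Corollary 1.** *The SDP for $H_L$ is exact if and only if $L=n$ or $A^L$ is a scalar multiple of the identity.*

**Proof.** In these two cases Statement 4 of Theorem 1 is immediate. Conversely, suppose that the SDP is exact, that $L>n$, and that $A^L$ is not scalar. Put $P(z):=\sum_{k<L}A^k\mathbf b\,z^k$.

If $P(z_0)=\mathbf 0$, then $z_0\ne0$ and $(I-z_0^LA^L)\mathbf b=\mathbf 0$. By reachability, $A^L$ would be scalar. In the same way, $A^{L-1}\mathbf b=\mathbf 0$ would give $A^L=0$. Hence neither $P$ nor the reversed polynomial $P^\#(z):=z^{L-1}\overline{P(1/\bar z)}$ has a zero in $\mathbb C$.

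On $\mathbb T$, the conjugate of $\boldsymbol\psi$ is a scalar multiple of $\boldsymbol\psi$ with its entries reversed. So by (3) there is a constant invertible matrix $S$ such that $P^\#$ and $SP$ are parallel on $\mathbb T$, and hence on $\mathbb C$. Their ratio is a rational function with no zeros or poles in $\mathbb C$, so it is constant. Absorbing it into $S$, we get
$$\overline{A^{L-1-k}\mathbf b}=SA^k\mathbf b,\qquad0\le k\le L-1 .$$
Let $\sum_{k=0}^n\chi_kz^k=\prod_j(z-\lambda_j)$ be the characteristic polynomial of $A$. Since $n\le L-1$, the Cayley–Hamilton theorem yields
$$\mathbf 0=\sum_{k=0}^n\bar\chi_kA^{L-1-k}\mathbf b=\prod_j(I-\bar\lambda_jA)\,A^{L-1-n}\mathbf b .$$
Each factor $I-\bar\lambda_jA$ is invertible by stability. Thus $A^{L-1-n}\mathbf b=\mathbf 0$, which contradicts $A^{L-1}\mathbf b\ne\mathbf 0$. $\square$

The filters in the simulations of Zhu and Tang have a single Jordan block with nonzero eigenvalue, and no positive power of such a matrix is scalar. For these filters, retaining the transient destroys exactness at every record length $L>n$.

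### 9.2 Planar sensor arrays

Place $n\ge2$ isotropic sensors at distinct points $\mathbf r_1,\dots,\mathbf r_n\in\mathbb R^2$, measured in wavelengths. With $\mathbf u(\theta)=(\cos\theta,\sin\theta)$ and $\theta\in[0,2\pi]$, the array response has components $\exp(2\pi i\,\mathbf r_k\cdot\mathbf u(\theta))$.

**Corollary 2.** *The SDP for this array is exact if and only if the sensors are equally spaced on a line, with spacing at least half a wavelength.*

**Proof.** At the complex angle $\theta=\alpha-it$, the function $\exp(2\pi i\,\mathbf r\cdot\mathbf u(\theta))$ has modulus $\exp(2\pi\,\mathbf r\cdot\mathbf u'(\alpha)\sinh t)$. For finitely many distinct $\mathbf r$, we can choose $\alpha$ so that these growth rates differ. The functions are therefore linearly independent, and $\dim\mathcal L$ is the number of distinct differences $\mathbf r_j-\mathbf r_k$.

If the SDP is exact, this number is $2n-1$. Order the sensors lexicographically. The positive differences are then exactly $\mathbf r_k-\mathbf r_1$ for $2\le k\le n$. The $n-2$ differences $\mathbf r_k-\mathbf r_2$ with $k\ge3$ are positive, increasing, and smaller than $\mathbf r_n-\mathbf r_1$. So $\mathbf r_k-\mathbf r_2=\mathbf r_{k-1}-\mathbf r_1$, and the array is uniform and linear.

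Such an array, with spacing $s$ and orientation $\theta_0$, has the form (3) with $\phi(\theta)=\exp(2\pi is\cos(\theta-\theta_0))$. This map is onto $\mathbb T$ exactly when $s\ge1/2$. Theorem 1 completes the proof. $\square$

## 10. Concluding remarks

For analytic banks, exactness of the atomic norm SDP, the C–F decomposition, and the completion of a bounded response by a sum of squares are all equivalent. Each holds precisely for G-filters whose frequency axis is warped onto the whole circle. For every other bank of size at least three, the failure can be detected at first order near a single cisoid.

Three questions are left open here.

1. Is there a quantitative version, in which a small gap between the two norms forces the bank to be close to a warped G-filter?
2. What is the corresponding classification for banks with several inputs?
3. For a rational bank that is not a warped G-filter, what is the smallest size of an exact SDP of arbitrary form?

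## Appendix A. Auxiliary lemmas

**Lemma 3.** *A bank has finitely many spectral factors up to unimodular multiples.*

**Proof.** Let $Z$ be the set of pairs $([\mathbf r],[\mathbf s])\in\mathbb{CP}^{n-1}\times\mathbb{CP}^{n-1}$ for which the function
$$\theta\mapsto\big(\mathbf r^\top\mathbf a(\theta)\big)\big(\mathbf s^\top\overline{\mathbf a(\theta)}\big)$$
is constant on $\mathcal I$. This set is defined by bilinear equations, so the Segre embedding makes it a projective algebraic set.

The constant is never zero, because both factors are nonzero analytic functions. Hence $Z$ misses the hyperplane on which the product vanishes at a fixed point $\theta_0$. A complex projective algebraic set of positive dimension meets every hyperplane, so $Z$ is finite. Each spectral factor $\mathbf q$ gives the point $([\bar{\mathbf q}],[\mathbf q])\in Z$, which determines $\mathbf q$ up to a unimodular multiple. $\square$

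The next lemma is a Hermitian form of the known principle that a space of functions with few products is spanned by a geometric progression; compare Bachoc et al. (2017).

**Lemma 4.** *If $\dim\mathcal L\le2n-1$, then $H$ has the form (3).*

**Proof.** Let $V$ be the complex span of the components of $H$. The products $f\bar h$ with $f,h\in V$ span a space of complex dimension $\dim\mathcal L$. All dimensions below are complex.

The Wronskian of independent analytic functions is not identically zero. At an interior point $\theta_0$ where it is nonzero, $V$ has a basis $f_0,\dots,f_{n-1}$ in which $f_k$ vanishes to order exactly $n-1-k$. Then $e_k:=f_k/f_0$ has a pole of order exactly $k$ at $\theta_0$, and $e_0=1$.

Let $W$ be the span of the products $e_j\bar e_k$. These products have all pole orders $0,\dots,2n-2$, and $\dim W\le2n-1$. So $W$ has a basis with one element of each order. Its subspace $W_m$ of functions with pole order at most $m$ therefore has dimension $m+1$, for $0\le m\le2n-2$. In particular, $W_{n-1}=V/f_0$.

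The space $W_1$ is closed under conjugation, so it contains the real and imaginary parts of $e_1$. One of them, call it $\xi$, has a simple pole. If $\xi^k\in V/f_0$ and $k\le n-2$, then $\xi^{k+1}=\xi^k\bar\xi\in W_{k+1}\subset V/f_0$. By induction,
$$V=f_0\operatorname{span}\{1,\xi,\dots,\xi^{n-1}\}=g\operatorname{span}\{1,\phi,\dots,\phi^{n-1}\},$$
where $\phi:=(\xi-i)/(\xi+i)$ and $g:=f_0(\xi+i)^{n-1}\in V$.

The meromorphic function $\phi$ has modulus one on $\mathcal I$, so it is analytic there. Since $H$ does not vanish on $\mathcal I$, neither does $g$. $\square$
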